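# Sharp growth thresholds for iterative regularization of monotone variational inequalities with preassigned parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast a hemicontinuous monotone operator may grow if the recursion $x_{n+1}=P_C[(1-\alpha_n)x_n-\beta_nAx_n]$, with parameters fixed in advance, is to converge from every starting point to the minimum-norm solution of a solvable variational inequality. Under standard conditions on the parameters, we show that the answer is decided by a scalar recursion. Under the conditions of Zhou, Zhou and Wang the threshold is $r\log r$: each growth rate $o(r\log r)$ is handled by some choice of parameters, and $r\log r$ by none. For power-law parameters we determine the critical exponent $p$ in the growth rate $r\log^p r$. If slow variation of the parameters is replaced by bounded variation of $\alpha_n/\beta_n$, then any one prescribed growth rate can be handled, although no choice handles all of them. Nonincreasing, vanishing, nonsummable steps $\beta_n$ can be used for growth $r^q$, $q>1$, exactly when $\sum q^{-n}\log(1/\beta_n)=\infty$. Applications to convex minimization and to pseudocontractive mappings are given.

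**MSC:** Primary 47J20; 47J25; secondary 47H05; 65K15

**Keywords:** monotone variational inequality; minimum-norm solution; iterative regularization; superlinear growth; preassigned step sizes

## 1 Introduction

Throughout, $H$ is a real Hilbert space with zero vector $\theta$, and $P_C$ is the metric projection onto a nonempty closed convex set $C\subset H$. The operator $A:C\to H$ is monotone and hemicontinuous, that is, weakly continuous on line segments. We write $\mathrm{VI}(C,A)$ for the set of all $z\in C$ with

$$\langle Az,x-z\rangle\ge0\quad\text{for all }x\in C. \tag{1.1}$$

We always assume that this set is nonempty, and denote its element of least norm by $x^*$.

The iterative regularization method

$$x_1\in C,\qquad x_{n+1}=P_C[(1-\alpha_n)x_n-\beta_nAx_n] \tag{1.2}$$

goes back to Bakushinskii and Polyak [2] and Bruck [3]. We call a pair of sequences $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ a *schedule*, and put $\gamma_n=\alpha_n/\beta_n$. Zhou, Zhou and Wang [1] use the conditions

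- (C1) $\gamma_n\to0$ and $\beta_n^2/\alpha_n\to0$;
- (C2) $\sum\alpha_n=\infty$;
- (Z) $|\alpha_n-\alpha_{n-1}|+|\beta_n-\beta_{n-1}|=o(\alpha_n^2)$.

They prove that $x_n\to x^*$ if $A$ is Lipschitz continuous, and they stress that the schedule does not depend on the Lipschitz constant. For hemicontinuous $A$ they assume instead that $A$ is bounded along the iterates and along the regularized solutions.

To our knowledge, global convergence of (1.2) with a schedule independent of the problem has been established only for operators of at most linear growth; see [1, 2, 4]. Results for faster growth, such as those of Alber, Kartsatos and Litsyn [5], adjust the parameters to the problem and the starting point. In the other direction, explicit methods with the usual step sizes are known to blow up for operators such as $Ax=x^3$; see Asi and Duchi [6] and, for Euler's method, Hutzenthaler, Jentzen and Kloeden [7].

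A *growth function* is a nondecreasing $\varphi:[1,\infty)\to[1,\infty)$ with $\varphi(r)\ge r$. We say that $A$ *has growth* $\varphi$ if, for some $K\ge1$,

$$\|Ax\|\le K\varphi\big(K(1+\|x\|)\big)\quad\text{for all }x\in C. \tag{1.3}$$

Every operator that is bounded on bounded sets has some growth $\varphi$. A schedule *tolerates* $\varphi$ if $x_n\to x^*$ in norm for all $H$ and $C$, all $A$ of growth $\varphi$, and all $x_1\in C$. Such a schedule must work without knowledge of $K$ or $x_1$.

**Questions**

1. Which growth functions does a given schedule tolerate? How far beyond linear growth can one go under (C1), (C2) and (Z)?
2. Is blow-up for $Ax=x^3$ unavoidable when the parameters are fixed in advance?

We answer these questions for *admissible* schedules, meaning those that satisfy (C1), (C2) and

- (C3) either $\sum|\gamma_n-\gamma_{n-1}|<\infty$ or $|\gamma_n-\gamma_{n-1}|=o(\alpha_n)$.

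The two alternatives correspond to the conditions used for the regularized flow in [8, 9]. Conditions (C1) and (Z) imply the second one, because

$$\gamma_n-\gamma_{n-1}=\beta_n^{-1}\big[(\alpha_n-\alpha_{n-1})-\gamma_{n-1}(\beta_n-\beta_{n-1})\big].$$

Theorem 3.1 is an exact criterion for an admissible schedule to tolerate $\varphi$. Theorem 3.2 locates the threshold under (Z) at $r\log r$, and Theorem 3.3 gives the critical exponent for power laws. Theorems 3.4 and 3.5 show that the answer to Question 2 is no, and quantify what is required of the steps. Section 4 contains applications.

## 2 Preliminaries

We begin with Minty's lemma.

**Lemma 2.1** (see [1, Lemma 2.1]) *A point $z\in C$ solves* (1.1) *if and only if $\langle Ay,y-z\rangle\ge0$ for all $y\in C$.*

The next lemma is a discrete counterpart of results in [8, 9]. We include a proof, based on the averaging technique of Bruck [10].

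**Lemma 2.2** *If the schedule is admissible and $\{x_n\}$ and $\{Ax_n\}$ are bounded, then $x_n\to x^*$.*

*Proof* Fix $y\in C$ and put $d_k=\|x_k-y\|^2$. Nonexpansiveness of $P_C$ and monotonicity give

$$d_{k+1}\le d_k-2\alpha_k\langle x_k,x_k-y\rangle-2\beta_k\langle Ay,x_k-y\rangle+\varepsilon_k, \tag{2.1}$$

where $\varepsilon_k=\|\alpha_kx_k+\beta_kAx_k\|^2=o(\alpha_k)$ by (C1). Put

$$\pi_{k,n}=\prod_{j=k+1}^n(1-\alpha_j),\qquad w_{k,n}=\alpha_k\pi_{k,n},\qquad \bar x_n=\frac{1}{1-\pi_{0,n}}\sum_{k=1}^nw_{k,n}x_k.$$

We have $\sum_kw_{k,n}=1-\pi_{0,n}$, and $\pi_{k,n}\to0$ for each $k$ by (C2). Hence $\bar x_n\in C$, and $\sum_kw_{k,n}s_k\to0$ whenever $s_k\to0$.

Multiply (2.1) by $c_k=\gamma_k\pi_{k,n}$ and sum by parts. This gives

$$2\sum_{k=1}^nw_{k,n}\langle Ay,x_k-y\rangle\le\Big(c_1+\sum_{k=2}^n|c_k-c_{k-1}|\Big)\sup_kd_k+o(1).$$

Since $c_k-c_{k-1}=\pi_{k,n}(\gamma_k-\gamma_{k-1})+\gamma_{k-1}w_{k,n}$, the right side tends to zero by (C1) and (C3). By Lemma 2.1, every weak cluster point of $\{\bar x_n\}$ is a solution. Therefore $\limsup\langle-x^*,\bar x_n-x^*\rangle\le0$.

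Now take $y=x^*$ in (2.1). We obtain $d_{k+1}\le(1-\alpha_k)d_k+2\alpha_k\langle-x^*,x_k-x^*\rangle+\varepsilon_k$, and so

$$d_{n+1}\le\pi_{0,n}d_1+2(1-\pi_{0,n})\langle-x^*,\bar x_n-x^*\rangle+o(1).$$

Thus $d_n\to0$. □

For $K\ge1$ put $\Phi_K(r)=K\varphi(K(1+r))$, and consider

$$r_1>0,\qquad r_{n+1}=\big[(1-\alpha_n)^2r_n^2+\beta_n^2\Phi_K(r_n)^2\big]^{1/2}. \tag{2.2}$$

Each $r_n$ is nondecreasing in $K$ and in $r_1$. We write

$$\rho_n=K(1+r_n),\qquad u_n=\log\rho_n,\qquad\lambda_n=\frac{\varphi(\rho_n)}{\rho_n},\qquad\kappa_n=\sup_{j\ge n}\frac{\beta_j^2}{\alpha_j}.$$

**Lemma 2.3** *Assume* (C1).

(a) *If $r_m\le R$ and $\kappa_m\Phi_K(R)^2\le R^2$, then $r_n\le R$ for all $n\ge m$.*

(b) *For all $n$, $\rho_{n+1}\le\rho_n(1+K^2\beta_n\lambda_n)$. In particular, $u_{n+1}\le u_n+K^2\beta_n\lambda_n$.*

(c) *If $\{r_n\}$ is unbounded, then $r_n\to\infty$ and, for all large $n$,*

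$$u_{n+1}\le u_n+K^4\beta_n^2\lambda_n^2\quad\text{and}\quad4K^4\kappa_n\lambda_n^2>1. \tag{2.3}$$

*Proof* If $n\ge m$ and $r_n\le R$, then $r_{n+1}^2\le(1-\alpha_n)R^2+\alpha_n\kappa_m\Phi_K(R)^2$. This proves (a). Part (b) follows from $r_{n+1}\le r_n+\beta_nK\varphi(\rho_n)$.

Suppose that $\{r_n\}$ is unbounded. Since $\kappa_m\to0$, part (a) shows that it has no bounded subsequence. For large $n$ we therefore have $r_n\ge1$ and $\rho_n\le2Kr_n$. The first inequality in (2.3) then follows from $r_{n+1}\le r_n+\beta_n^2\Phi_K(r_n)^2/(2r_n)$. If the second failed, (a) would apply with $m=n$ and $R=r_n$. □

**Lemma 2.4** *Let $q>1$, $L>0$, $0<\beta_n<1$ and $\sum q^{-n}\log(1/\beta_n)=\infty$. Suppose that $\rho_n\ge1$ and $\rho_{n+1}\le\rho_n+L\beta_n\rho_n^q$. Then for every $\varepsilon>0$ there are infinitely many $n$ with $\rho_n\le\beta_n^{-\varepsilon}$.*

*Proof* Put $u_n=\log\rho_n$ and $c_n=\log(1/\beta_n)$. Suppose that $u_n>\varepsilon c_n$ for all large $n$, and let $\eta=\min\{1,(q-1)\varepsilon\}$. For those $n$,

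$$u_{n+1}\le\log(1+L)+\max\{u_n,qu_n-c_n\}\le\log(1+L)+qu_n-\eta c_n.$$

Dividing by $q^{n+1}$ and summing gives $q^{-n}u_n\to-\infty$. This contradicts $u_n\ge0$. □

The last lemma provides a monotone operator that vanishes on a disc and is close to a rotation far from it. We identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 2.5** *For $\rho\ge0$, define $N_\rho z=0$ if $|z|\le\rho$, and*

$$N_\rho z=\Big(\sqrt{\rho(|z|-\rho)}+i(|z|-\rho)\Big)\frac z{|z|}\quad\text{if }|z|>\rho.$$

*Then $N_\rho$ is continuous and monotone, $|N_\rho z|\le|z|$, and $|N_\rho z-iz|\le\sqrt{\rho|z|}$.*

*Proof* Continuity and the two estimates are immediate. Let $r=|z|>\rho$ and $h(r)=\sqrt{\rho(r-\rho)}$. In the polar frame, the symmetric part of the derivative has diagonal entries $h'$ and $h/r$, and off-diagonal entry $\rho/(2r)$. It is positive semidefinite, because $hh'/r=\rho/(2r)\ge\rho^2/(4r^2)$. A line meets the circle $|z|=\rho$ in at most two points, so integration along segments proves monotonicity. □

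## 3 Main results

We first reduce the problem to (2.2).

**Theorem 3.1** *For an admissible schedule and a growth function $\varphi$, the following are equivalent.*

(i) *The schedule tolerates $\varphi$.*

(ii) *The iterates* (1.2) *are bounded whenever $H=\ell^2$ and $A$ has growth $\varphi$ and is Lipschitz continuous on bounded sets.*

(iii) *For all $K\ge1$ and $r_1>0$, the sequence* (2.2) *is bounded.*

*Proof* Clearly (i) implies (ii).

*(iii) implies (i).* Put $s_n=(\|x_n-x^*\|-\|x^*\|)^+$. We use $\langle Ax_n,x_n-x^*\rangle\ge0$, and then the triangle inequality in $\mathbb R^2$, to get

$$\begin{aligned}\|x_{n+1}-x^*\|&\le\|(1-\alpha_n)(x_n-x^*)-\beta_nAx_n\|+\alpha_n\|x^*\|\\&\le\big[(1-\alpha_n)^2(s_n+\|x^*\|)^2+\beta_n^2\|Ax_n\|^2\big]^{1/2}+\alpha_n\|x^*\|\\&\le\big[(1-\alpha_n)^2s_n^2+\beta_n^2\|Ax_n\|^2\big]^{1/2}+\|x^*\|.\end{aligned} \tag{3.1}$$

Since $\|x_n\|\le s_n+2\|x^*\|$, condition (1.3) gives $\|Ax_n\|\le\Phi_K(s_n)$ after $K$ is enlarged. Taking $r_1>s_1$, we obtain $s_n\le r_n$ for all $n$. Hence $\{x_n\}$ and $\{Ax_n\}$ are bounded, and Lemma 2.2 applies.

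*(ii) implies (iii).* Suppose that a solution of (2.2) is unbounded, so that $r_n\to\infty$. Put

$$b_n=\beta_n\Phi_K(r_n),\qquad h_1=r_1,\qquad h_{n+1}=2b_n,\qquad\varepsilon_n=\min\Big\{b_n,\frac{b_n^2}{h_n},\frac{(1-\alpha_n)h_n}2\Big\}.$$

With $\{e_n\}$ the standard basis of $\ell^2$, define

$$v_n=\varepsilon_ne_n-h_{n+1}e_{n+1},\qquad x_1=h_1e_1,\qquad x_{n+1}=(1-\alpha_n)x_n-v_n.$$

The vector $x_n$ has nonnegative coordinates. Its $n$th coordinate is $h_n$, and the later ones vanish. Thus $0<\langle v_n,x_n\rangle=\varepsilon_nh_n\le b_n^2$, and

$$\|x_{n+1}\|^2\ge(1-\alpha_n)^2\|x_n\|^2-2b_n^2+4b_n^2.$$

By induction, $\|x_n\|\ge r_n$.

We claim that $\langle v_n,x_m\rangle\le0$ for $m\ne n$. The product vanishes for $m<n$. Moreover,

$$\langle v_n,x_{n+1}\rangle\le\varepsilon_nh_n-h_{n+1}^2<0,\qquad\langle v_n,x_{n+2}\rangle\le(1-\alpha_{n+1})\big(\varepsilon_nh_n-\tfrac12h_{n+1}^2\big)<0.$$

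For $m\ge n+2$ we have $v_m\perp v_n$, so the sign persists.

Let $C$ be the closed convex hull of $\theta,x_1,x_2,\ldots$, and put $l_n(y)=\langle v_n,y\rangle/\langle v_n,x_n\rangle$. If $y=\sum t_mx_m$ is a finite sum with $t_m\ge0$ and $\sum t_m\le1$, then $l_n(y)\le t_n$ and $\|y\|\ge t_nr_n$. By continuity,

$$l_n(y)+l_m(y)\le1\quad(m\ne n),\qquad r_nl_n(y)\le\|y\|\qquad\text{for all }y\in C. \tag{3.2}$$

Choose a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Set

$$Ay=\sum_n\psi(l_n(y))\,\frac{v_n}{\beta_n},\qquad y\in C.$$

Each term is the gradient of a smooth convex function. By (3.2), at most one term is nonzero at $y$, and its index satisfies $r_n\le2\|y\|$. Hence the sum is finite on bounded sets, and $A$ is monotone and Lipschitz continuous on bounded sets. Also $\|Ay\|\le\sqrt5\,\Phi_K(2\|y\|)$, so $A$ has growth $\varphi$.

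Finally, $A\theta=\theta$ and $Ax_n=v_n/\beta_n$. Thus (1.1) is solvable and the unbounded sequence $\{x_n\}$ is generated by (1.2), contrary to (ii). □

Next we determine the reach of the conditions in [1].

**Theorem 3.2**

(a) *If $\varphi(r)=o(r\log r)$ as $r\to\infty$, then some schedule satisfying* (C1), (C2) *and* (Z) *tolerates $\varphi$.*

(b) *Let $C=H=\mathbb R$ and $Ax=x\log(1+|x|)$. For every schedule satisfying* (C1), (C2) *and* (Z), *we have $|x_n|\to\infty$ whenever $|x_1|$ is large enough. Hence no such schedule tolerates $\varphi$ if $\liminf_{r\to\infty}\varphi(r)/(r\log r)>0$.*

*Proof* (a) Put

$$\delta_n=\sup\{\varphi(e^u)/(ue^u):u\ge n^{1/3}\},$$

which decreases to zero. Define $g_1=1$ and

$$g_{n+1}=\min\big\{g_n+1/n,\ \max\{1,\delta_{n+1}^{-1/4}\}\big\}.$$

Then $0\le g_{n+1}-g_n\le1/n$, $g_n\to\infty$, $g_n=O(\log n)$ and $g_n^3\delta_n\to0$. Take

$$\alpha_n=cg_n^2/n,\qquad\beta_n=cg_n^3/n,$$

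with $c>0$ so small that both lie in $(0,1)$. Conditions (C1) and (C2) hold. So does (Z), since its left side is $O(g_n^3/n^2)$. Moreover, $\kappa_n=O((\log n)^4/n)$.

Suppose that a solution of (2.2) is unbounded. Since $\lambda_n=O(u_n)$, the second inequality in (2.3) gives $u_n\ge n^{1/3}$ for large $n$. Then $\lambda_n\le\delta_nu_n$, and Lemma 2.3(b) yields $u_{n+1}\le(1+\frac1{4n})u_n$ for large $n$. Hence $u_n=O(n^{1/4})$, a contradiction. Theorem 3.1 now applies.

(b) By (Z), $\alpha_{n-1}/\alpha_n\to1$ and $1/\alpha_n-1/\alpha_{n-1}\to0$. Thus $n\alpha_n\to\infty$, and so $n\beta_n\to\infty$. Choose $M>0$ with $(M+n)\beta_n\ge4$ for all $n$. If $|x_n|\ge e^{M+n}$, then

$$|x_{n+1}|\ge(\beta_n\log|x_n|-1)|x_n|\ge3|x_n|\ge e^{M+n+1}.$$

It therefore suffices to take $|x_1|\ge e^{M+1}$. □

We turn to the power laws

$$\alpha_n=(n+1)^{-a},\qquad\beta_n=(n+1)^{-b},\qquad0<b<a<2b,\quad a\le1. \tag{3.3}$$

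They are admissible, and they satisfy (Z) when $a<(1+b)/2$; compare [1, Remark 3.2]. Put

$$\varphi_p(r)=r(1+\log r)^p,\qquad p^*=\begin{cases}b,&b\ge\frac12,\\[1mm]\dfrac{2b-a}{2(1-a)},&b<\frac12.\end{cases}$$

In the second case $a<1$ and $p^*<b$.

**Theorem 3.3** *For $p\ge0$, the schedule* (3.3) *tolerates $\varphi_p$ if and only if $p<p^*$. For $p\ge p^*$, unbounded iterates occur for a continuous monotone operator of growth $\varphi_p$ with $C=H$. One can take $H=\mathbb R$ if $b\ge\frac12$, and $H=\mathbb R^4$ if $b<\frac12$.*

*Proof* **Step 1: $p<p^*$.** Consider a solution of (2.2) and put $U_n=1+u_n$, so that $\lambda_n=U_n^p$. Lemma 2.3(b) and concavity give $U_{n+1}^{1-p}\le U_n^{1-p}+K^2\beta_n$. Therefore

$$U_n=O\big(n^{(1-b)/(1-p)}\big),\qquad\frac{1-b}{1-p}<1. \tag{3.4}$$

Only $p<b$ was used here.

Suppose that $\{r_n\}$ is unbounded, and let $\sigma=\limsup\log U_n/\log n<1$. The second inequality in (2.3) gives $2p\sigma\ge2b-a$, so $\sigma>0$. Summing the first gives

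$$\sigma\le1-2b+2p\sigma.$$

If $b\ge\frac12$, the right side is at most $(1-2b+2p)\sigma<\sigma$, which is impossible. If $b<\frac12$, then

$$\sigma\le\frac{1-2b}{1-2p}<\frac{1-2b}{1-2p^*}=1-a.$$

Hence $2p\sigma<2b-a$, again a contradiction. By Theorem 3.1, the schedule tolerates $\varphi_p$.

**Step 2: $p\ge b$.** On $\mathbb R$, take $Ax=4x(1+\log(1+|x|))^b$. If $|x_n|\ge e^n$, then $|x_{n+1}|\ge3|x_n|$. So the iterates are unbounded when $|x_1|\ge e$.

**Step 3: $b<\frac12$ and $p\ge p^*$.** We use two planes in turn. The iterates spiral outward in one plane until the regularization stops them, and a single push then starts a faster spiral in the other plane.

*The frequencies.* The numbers

$$\tau_n=\frac{2\alpha_n-\alpha_n^2}{\beta_n^2}=2(n+1)^{2b-a}-(n+1)^{2b-2a}$$

satisfy $\tau_{n+1}-\tau_n\ge2(2b-a)(n+2)^{2b-a-1}$. Let $m_k=2^km_0$, where the integer $m_0$ is large in terms of $a$ and $b$. Put $\omega_{-1}=\omega_0=0$ and, for $k\ge1$,

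$$\omega_k=\Big(\frac{\tau_{m_k-1}+\tau_{m_k}}2\Big)^{1/2}\le2m_k^{b-a/2},\qquad\mu_{k,n}=|1-\alpha_n-i\beta_n\omega_k|.$$

Then $\mu_{k,n}^2-1=\beta_n^2(\omega_k^2-\tau_n)$ has the sign of $m_k-n-\frac12$. For $m_{k-1}\le n<m_{k+1}$ we have $\mu_{k,n}\le2$ and

$$|\mu_{k,n}^2-1|\ge c_0m_k^{-1-a}\,|m_k-n-\tfrac12|,$$

with $c_0=c_0(a,b)>0$. Since $a<1$, there is $c=c(a,b)>0$ such that, for large $m_0$,

$$\mu_{k,n}\ge1+2m_k^{-2}\quad(m_{k-1}\le n<m_k),\qquad\mu_{k,n}\le1-m_k^{-2}\quad(m_k\le n<m_{k+1}), \tag{3.5}$$

$$\prod_{m_{k-1}<n<m_k}(\mu_{k,n}-m_k^{-2})\ge m_k^6\exp(cm_k^{1-a}). \tag{3.6}$$

*The induction.* Write $y\in\mathbb R^4=\mathbb C^2$ as $(y[0],y[1])$, with the index read modulo 2. Let $x_1[0]=0$, $x_1[1]=1$, $R_{-1}=0$ and $R_0=1$. Once $R_{k-2}$ is known, define $D_k$ by

$$(D_ky)[k]=(\omega_k-\omega_{k-2})N_{R_{k-2}}(y[k]),\qquad(D_ky)[k+1]=0.$$

We construct monotone operators $A_k=\sum_{l=1}^kD_l+\sum_{l=1}^{k-1}B_l$ whose iterates, with $R_k=|x_{m_k}[k]|$, satisfy

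$$\begin{gathered}|x_n[k]|\le(1-\tfrac12m_k^{-2})R_k\quad(n<m_k),\qquad|x_n[k+1]|\le R_{k-1}\quad(n\le m_k),\\R_k\ge R_{k-1}\exp(cm_k^{1-a}).\end{gathered} \tag{3.7}$$

For $k=1$ we have $x_n[0]=0$ and $|x_{n+1}[1]|=\mu_{1,n}|x_n[1]|$, with $\mu_{1,n}>1$ for $n<m_1$. So (3.7) follows from (3.5) and (3.6).

Assume (3.7), and write $m=m_k$ and $R=R_k$. As $m_0$ is large, $R_{k-1}\le m^{-30}R$. Define $v$ by $v[k]=x_m[k]/R$ and $v[k+1]=m^{-2}$, and put

$$B_ky=\min\big\{(\langle v,y\rangle-R+m^{-3}R)^+,\ m^{-3}R\big\}\,v.$$

This operator is continuous and monotone, and $\|B_ky\|\le2m^{-3}R$. By (3.7), both $B_k$ and $D_{k+1}$ vanish at $x_n$ for $n<m$. Thus $A_{k+1}$ generates the same points $x_1,\ldots,x_m$ as $A_k$.

For $j\in\{k,k+1\}$, Lemma 2.5 and the bounds on $B_1,\ldots,B_{k-1}$ give

$$|(A_{k+1}y-B_ky)[j]-i\omega_jy[j]|\le\omega_j\sqrt{R_{k-1}|y[j]|}+R_{k-1}\le m^{-13}\max\{R,|y[j]|\}. \tag{3.8}$$

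First take $j=k$. If $m\le n<2m$ and $|x_n[k]|\le R$, then (3.5) and (3.8) give

$$|x_{n+1}[k]|\le(1-m^{-2}+m^{-3}+m^{-13})R\le(1-\tfrac12m^{-2})R. \tag{3.9}$$

So (3.9) holds for all $m\le n<2m$.

Now take $j=k+1$. Since $\langle v,x_m\rangle\ge R-R_{k-1}$, we have $|(B_kx_m)[k+1]|\ge\frac12m^{-5}R$. As $\beta_m\ge(m+1)^{-1/2}$, it follows that

$$|x_{m+1}[k+1]|\ge\tfrac12\beta_mm^{-5}R-2R_{k-1}-m^{-13}R\ge m^{-6}R.$$

Let $m<n<2m$. If $B_kx_n\ne\theta$, then (3.9) forces $|x_n[k+1]|\ge R/4$. In every case, therefore,

$$|(B_kx_n)[k+1]|\le4m^{-5}|x_n[k+1]|.$$

As long as $|x_n[k+1]|\ge m^{-6}R$, the error in (3.8) is at most $m^{-7}|x_n[k+1]|$. By induction on $n$,

$$|x_{n+1}[k+1]|\ge(\mu_{k+1,n}-m_{k+1}^{-2})|x_n[k+1]|\ge(1+m_{k+1}^{-2})|x_n[k+1]|.$$

Together with (3.6) and (3.9), this proves (3.7) for $k+1$.

*The operator.* Put $A=\sum_k(D_k+B_k)$. The term $D_ky$ vanishes unless $\|y\|>R_{k-2}$, and $B_ky$ vanishes unless $\|y\|\ge R_k/4$. Hence the sum is finite on bounded sets, $A$ is continuous and monotone, and $A\theta=\theta$. It generates the sequence constructed above, and $\|x_{m_k}\|\ge R_k\to\infty$.

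It remains to check the growth. We have $\sum\|B_ky\|\le8\|y\|\sum m_k^{-3}\le\|y\|$. For $y\ne\theta$, let $j$ be the largest index with $R_{j-2}<\|y\|$. Then $\sum\|D_ky\|\le2\omega_j\|y\|$. If $j\ge3$, (3.7) gives $\log\|y\|\ge c(m_j/4)^{1-a}$, so

$$\omega_j=O\big((\log\|y\|)^{(b-a/2)/(1-a)}\big).$$

Thus $A$ has growth $\varphi_{p^*}$. □

Without (Z), the picture changes completely.

**Theorem 3.4** *Let $q>1$, and let $\{\beta_n\}\subset(0,1)$ be nonincreasing with $\beta_n\to0$ and $\sum\beta_n=\infty$. There is a sequence $\{\alpha_n\}$ for which the schedule is admissible and tolerates $r^q$ if and only if*

$$\sum_{n=1}^\infty q^{-n}\log\frac1{\beta_n}=\infty. \tag{3.10}$$

*More precisely:*

(a) *If* (3.10) *holds, then every admissible schedule with these steps and with $\alpha_n\ge\beta_n^{2-\delta}$ for some $\delta>0$ tolerates $r^q$. Such a schedule exists.*

(b) *If* (3.10) *fails, then for $Ax=|x|^{q-1}x$ on $\mathbb R$ and any $\{\alpha_n\}\subset[0,1]$, we have $|x_n|\to\infty$ whenever $|x_1|$ is large enough.*

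*Proof* (a) For existence, put $t_n=\sum_{k\le n}\beta_k$ and

$$\alpha_n=\beta_n\max\{\sqrt{\beta_n},\,1/(1+t_n)\}.$$

Then $\gamma_n$ decreases to zero and $\beta_n^2/\alpha_n\le\sqrt{\beta_n}$. Also $\sum\alpha_n=\infty$, by the Abel–Dini theorem.

For any schedule as in (a), we have $\kappa_n\le\beta_n^\delta$ and $\lambda_n=\rho_n^{q-1}$. Apply Lemmas 2.3(b) and 2.4 with $\varepsilon=\delta/(4(q-1))$. They give $\kappa_n\lambda_n^2\le\beta_n^{\delta/2}$ for infinitely many $n$. This is incompatible with (2.3), so all solutions of (2.2) are bounded. Theorem 3.1 applies.

(b) Put $c_n=q^{-n}\log(2/\beta_n)$, $S=\sum c_n<\infty$ and $v_n=q^{-n}\log|x_n|$. If $v_n\ge S/(q-1)$, then $\beta_n|x_n|^{q-1}\ge2$. In that case $|x_{n+1}|\ge\frac12\beta_n|x_n|^q$, which means $v_{n+1}\ge v_n-c_n/q$. Consequently, $v_1\ge S/q+S/(q-1)$ implies $v_n\ge S/(q-1)$ for all $n$. □

**Theorem 3.5**

(a) *Every growth function is tolerated by an admissible schedule in which both sequences are nonincreasing and $\sum\beta_n^2<\infty$.*

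(b) *For every schedule there is a continuous increasing $A:\mathbb R\to\mathbb R$ with $A0=0$ such that $|x_n|\to\infty$ whenever $|x_1|\ge1$.*

*Proof* (a) Put $n_1=1$ and $b_0=1$. Suppose that the schedule is defined for $n<n_k$. Let $R_k$ be the value at $n=n_k$ of the solution of (2.2) with $K=r_1=k$. Choose $0<b_k\le b_{k-1}/2$ with

$$(k+1)b_k\Phi_k(R_k)^2\le R_k^2.$$

Set $n_{k+1}=n_k+\lceil1/b_k\rceil$, and

$$\beta_n=b_k,\qquad\alpha_n=\frac{b_k}{k+1}\qquad(n_k\le n<n_{k+1}).$$

Then $\gamma_n$ decreases to zero, $\sum\alpha_n\ge\sum1/(k+1)=\infty$, and $\sum\beta_n^2\le2\sum b_k<\infty$. Moreover, $\kappa_{n_k}=(k+1)b_k\to0$, so the schedule is admissible.

By Lemma 2.3(a), the solution with $K=r_1=k$ is bounded for every $k$. Every solution of (2.2) is dominated by one of these, so Theorem 3.1 applies.

(b) Choose $A$ odd, continuous and increasing, with $Ax\ge3x/\beta_n$ whenever $x\ge n$. This imposes only finitely many conditions on each bounded interval. If $|x_n|\ge n$, then $|x_{n+1}|\ge2|x_n|\ge n+1$. □

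**Remark 3.1** Given growth functions $\varphi^{(1)},\varphi^{(2)},\ldots$, apply Theorem 3.5(a) to $\varphi(r)=\max_{j\le r}\varphi^{(j)}(r)$. The resulting schedule tolerates all of them. In particular, a single schedule works for all operators of polynomial or exponential growth.

**Remark 3.2** Condition (3.10) says that a series of the form used by Brjuno [11] for small divisors diverges. An explicit choice is

$$\beta_n=\exp(-q^{n_k})\quad(n_k\le n<n_{k+1}),\qquad n_1=1,\quad n_{k+1}=n_k+\lceil\exp(q^{n_k})\rceil.$$

Steps as in Theorem 3.4 that satisfy (3.10) are necessarily slow. There are infinitely many $m$ with $\log(1/\beta_m)\ge q^{m/2}$. For these $m$ and $N=\lceil1/\beta_m\rceil$, we have $t_N\le t_m+2=o(m)$. Hence $\liminf t_n/\log\log n=0$.

**Remark 3.3** For $b<\frac12$, we have not determined the critical exponent of (3.3) among problems in dimensions two and three.

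## 4 Applications

We first consider unconstrained minimization, where the critical exponent is $b$ for every schedule (3.3). When $b<\frac12$, this is strictly larger than $p^*$.

**Theorem 4.1** *Let $f:H\to\mathbb R$ be convex and Gâteaux differentiable, with a minimizer, and let $\nabla f$ have growth $\varphi_p$ with $0\le p<b$. For the schedule* (3.3) *and any $x_1\in H$, the sequence*

$$x_{n+1}=(1-\alpha_n)x_n-\beta_n\nabla f(x_n)$$

*converges in norm to the minimizer of least norm. The statement is false for $p\ge b$.*

*Proof* The last assertion follows from Step 2 in the proof of Theorem 3.3.

Let $p<b$, and put $g_n=\nabla f(x_n)$ and $d_n=\|x_n-x^*\|$. For a suitable constant $L$, the numbers $L_n=L(1+\log(1+d_n))^p$ satisfy

$$\|\nabla f(y)\|\le L_n(1+\|y-x^*\|)\quad\text{whenever }\|y-x^*\|\le1+d_n.$$

By (3.1) and (3.4), $\beta_nL_n\to0$.

Take $y=x^*+g_n/(2L_n)$ and $s=\|y-x^*\|\le1+d_n$. Convexity gives

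$$\langle g_n,y-x_n\rangle\le f(y)-f(x^*)\le L_ns(1+s).$$

Hence $\langle g_n,x_n-x^*\rangle\ge L_ns(s-1)$. So either $\|g_n\|\le4L_n$ or $\langle g_n,x_n-x^*\rangle\ge\|g_n\|^2/(8L_n)$. In both cases, for large $n$, the first line of (3.1) yields

$$d_{n+1}\le\big[(1-\alpha_n)^2d_n^2+16\beta_n^2L_n^2\big]^{1/2}+\alpha_n\|x^*\|.$$

Since $L_n\le L(1+d_n)$, condition (C1) gives $16\beta_n^2L_n^2\le\frac18\alpha_n(1+d_n)^2$ for large $n$. For those $n$ and any $M\ge\max\{1,4\|x^*\|\}$, the inequality $d_n\le M$ implies

$$d_{n+1}\le(1-\alpha_n/4)M+\alpha_n\|x^*\|\le M.$$

Thus $\{x_n\}$ and $\{g_n\}$ are bounded, and Lemma 2.2 applies. □

Condition (3.10) also governs the projected gradient method without regularization.

**Theorem 4.2** *Let $q\ge3$ be an odd integer, and let $\{\beta_n\}$ be as in Theorem* 3.4. *Then* (3.10) *is equivalent to the following property: for every $d$, every closed convex $C\subset\mathbb R^d$, every convex polynomial $f$ on $\mathbb R^d$ of degree at most $q+1$ that attains its minimum on $C$, and every $x_1\in C$, the sequence*

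$$x_{n+1}=P_C[x_n-\beta_n\nabla f(x_n)]$$

*converges to a minimizer of $f$ on $C$.*

*Proof* Necessity follows from Theorem 3.4(b) with $\alpha_n=0$.

Assume (3.10). Let $z$ be a minimizer, and put $\rho_n=1+\|x_n-z\|$. Then $\rho_{n+1}\le\rho_n+L\beta_n\rho_n^q$ for some $L$. By Lemma 2.4, $\liminf\beta_n\rho_n^{q-1}=0$. We can therefore choose $m$ with $\|\nabla^2f\|\le1/\beta_m$ on the closed ball $B$ of radius $\rho_m$ about $z$.

For $n\ge m$, the map $P_C(I-\beta_n\nabla f)$ is nonexpansive on $B$ and fixes $z$. So $x_n\in B$ for all $n\ge m$. The descent inequality on $B$, convexity and the projection inequality now give

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-2\beta_n\big(f(x_{n+1})-f(y)\big)\qquad(y\in C,\ n\ge m).$$

Since $\sum\beta_n=\infty$, some cluster point of $\{x_n\}$ is a minimizer. Taking it as $y$ shows that the whole sequence converges. □

Finally, we remove the boundedness of $C$ from [1, Theorem 4.3] and the Lipschitz condition from [1, Theorem 4.4], in exchange for a growth bound.

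**Theorem 4.3** *Let $T:C\to C$ be a hemicontinuous pseudocontractive mapping of growth $\varphi$ with $\mathrm{Fix}(T)\ne\emptyset$. Take any schedule that tolerates $\varphi$, for example the one in Theorem* 3.5(a). *Then, for every $x_1\in C$, the sequence*

$$x_{n+1}=P_C[(1-\alpha_n-\beta_n)x_n+\beta_nTx_n]$$

*converges in norm to the fixed point of least norm.*

*Proof* The operator $A=I-T$ is hemicontinuous and monotone. It has growth $\varphi$ because $\varphi(r)\ge r$. Since $T$ maps $C$ into itself, $\mathrm{VI}(C,A)=\mathrm{Fix}(T)$ by [1, Lemma 2.7]. The recursion is (1.2) for this operator. □
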